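# Near-Optimal Gradient Convergence of Deep Learning-Based Numerical Methods for BSDEs

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper improves the $O(K^{-1/4})$ rate of gradient convergence obtained by Wang and Tang for the deep BSDE method, where $K$ is the number of iterations. The network is fixed, the coefficients satisfy standard growth conditions, and the driver is smooth with derivatives of polynomial growth. For every $\beta<\frac12$, plain stochastic gradient descent with an explicit schedule of nested learning-rate cycles attains the rate $O(K^{-\beta})$ on the event that the parameters stay in a given ball. The output is an iterate selected from the observed displacements. No convexity, nondegeneracy or variance reduction is needed, and no method can exceed the exponent $\frac12$ uniformly over bounded terminal functions. The constants depend on the number of parameters and are not explicit.

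**Keywords** BSDEs, Deep learning, Stochastic gradient descent, Learning rates, Semialgebraic geometry

**2020 MR Subject Classification** 62L20, 90C26, 65C30, 14P10

## 1 Introduction

Neural networks are now a standard tool for parabolic equations in high dimension. E, Han and Jentzen [10] represented such an equation by a backward stochastic differential equation (BSDE for short), parametrized its control by networks, and minimized the terminal mismatch by stochastic gradient descent (SGD for short). Han and Long [17] bounded the error of the method by the value of the loss. Wang and Tang [26] studied the training itself. Assuming bounded parameters, they obtained a gradient of root mean square size $O(K^{-1/4})$ after $K$ steps. Ji and Ma [19] recently treated the choice of learning rates, localized to a ball, as a control problem.

The exponent $\frac14$ comes from the nonconvex theory of Ghadimi and Lan [15]. Under their assumptions it is optimal in high dimension (see [4, 9]). With a Lipschitz Hessian, Fang, Lin and Zhang [12] reached $\frac27$, up to logarithms, for averaged SGD. Variance reduction gives $\frac13$ (see [11]), and further smoothness does not improve this in high dimension (see [3]). Exponents near $\frac12$ are known under structural conditions, for example for convex objectives by the recursive regularization of Allen-Zhu [2]. Tadić [25] obtained rates on the event of bounded iterates under a Łojasiewicz inequality. These rates depend on the Łojasiewicz exponent, as do those of Fatkhullin et al. [13].

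Nonmonotone learning rates have their own literature. Loshchilov and Hutter [22] introduced warm restarts. Agarwal, Goel and Zhang [1] studied fractal schedules, and He and Jiang [18] accelerated deterministic nonconvex gradient descent through its step sizes. On the geometric side, Yomdin [27] bounded the near-critical values of smooth functions in fixed dimension. Davis et al. [7] and Lai and Song [21] used stratifications to analyze subgradient methods.

The lower bounds above let the dimension grow with $K$, whereas a given network has a fixed number $\rho$ of parameters. We show that in this situation **plain SGD attains every exponent below $\frac12$**, for smooth drivers and on the event of bounded parameters (Theorem 4.1). The recursion is that of [26], with one new Brownian path per step. Only the deterministic learning rates and the choice of the output index differ. To our knowledge, no such rate was known for SGD on general smooth nonconvex objectives. The main tool is an energy inequality for perturbed gradient flows of polynomials, whose constant is independent of the coefficients (Proposition 6.1). The price is more smoothness than in [26] and a constant obtained by compactness. As in [26], the conclusion concerns the gradient and not global minimality.

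Section 2 recalls the numerical method. Section 3 states a general theorem on SGD, and Section 4 applies it to BSDEs. Section 5 gives an example showing that $\frac12$ cannot be exceeded. Section 6 is the Appendix, where the general theorem is proved.

## 2 The Deep Learning-Based Algorithm

### 2.1 The problem

Let $W$ be a finite-dimensional Brownian motion. We consider the system
$$X_t=x_0+\int_0^t\mu(s,X_s)\,ds+\int_0^t\sigma(s,X_s)\,dW_s,$$
$$Y_t=g(X_T)+\int_t^Tf(s,X_s,Y_s,Z_s)\,ds-\int_t^TZ_s\,dW_s,$$
in which $X$ and $Y$ may be vector valued. The method looks for an initial value $Y_0$ and a feedback $Z$ for which the second equation, run forward, ends at $g(X_T)$.

### 2.2 The algorithm

Fix a grid $0=t_0<\dots<t_N=T$, with increments $\Delta t_i$ and $\Delta W_i$ over $[t_i,t_{i+1}]$. Let $\mathcal X$ be the Euler scheme for $X$. For $\theta\in\mathbb R^\rho$, let $\mathcal U^\theta$ and $\mathcal V_i^\theta(x)$ be the network outputs, and set $\mathcal Y_0^\theta=\mathcal U^\theta$ and
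$$\mathcal Y^\theta_{i+1}=\mathcal Y^\theta_i-f\big(t_i,\mathcal X_i,\mathcal Y_i^\theta,\mathcal V_i^\theta(\mathcal X_i)\big)\Delta t_i+\mathcal V_i^\theta(\mathcal X_i)\Delta W_i.\tag{2.1}$$
The sample loss and the loss are
$$\phi(\theta)=|\mathcal Y_N^\theta-g(\mathcal X_N)|^2,\qquad\psi(\theta)=\mathbb E\phi(\theta).$$
With independent copies $\Phi^1,\Phi^2,\dots$ of $\nabla\phi$, the training recursion is
$$\Theta_k=\Theta_{k-1}-\gamma_k\Phi^k(\Theta_{k-1}).\tag{2.2}$$

## 3 Nonconvex Stochastic Programming in Fixed Dimension

We first study (2.2) for a general objective. Fix an integer $J\ge2\rho+2$ and a ball $\mathcal B=\{|\theta|\le\kappa\}$.

**Assumptions A**

(a) $\psi\in C^{J+3}(\mathbb R^\rho)$.

(b) The $\Phi^k$ are independent, identically distributed, jointly measurable random fields. They satisfy $\mathbb E\Phi^k(\theta)=\nabla\psi(\theta)$ and $\sup_{\theta\in\mathcal B}\mathbb E|\Phi^k(\theta)|^q<\infty$ for every $q\ge1$.

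> **Algorithm 1: SGD with Nested Cycles**
>
> **Input:** $\Theta_0\in\mathcal B$ and an integer $B\ge2$. Put $Q=B^J$ and $n=Q^{2J+5}$.
>
> A *cycle of level $0$* consists of $n$ steps of (2.2) with learning rate $1/n$.
>
> A *cycle of level $j\ge1$* consists of $B$ *stages*. Each stage is $n$ steps with learning rate $(Q^j/B-Q^{j-1})/n$, followed by a cycle of level $j-1$.
>
> Run $Q^{2\rho+4}$ cycles of level $J$. For each cycle of level $0$, with initial index $k$, record $\Delta=\max_{0\le l\le n}|\Theta_{k+l}-\Theta_k|$.
>
> **Output:** $\Theta_R$, where $R$ is the initial index of the first cycle of level $0$ with smallest $\Delta$.

In a cycle of level $j$ the learning rates are at most $Q^j/n$, and their sum is $Q^j$. By induction, such a cycle has at most $3nB^j-2n$ steps. The total number $K$ of steps therefore satisfies
$$Q\le K\le3Q^{2J+2\rho+10}.\tag{3.1}$$
Consecutive values of $B$ give comparable values of $K$, so any large budget can be used. Put
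$$\beta_J=\frac{J-\rho-1}{2J+2\rho+10},\qquad\Omega_\kappa=\{\Theta_k\in\mathcal B\text{ for all }k\le K\}.$$

**Theorem 3.1** *Let Assumptions A hold. There are constants $C$ and $C_a$, $a>0$, such that Algorithm 1 has the following properties for all $B\ge2$ and $\Theta_0\in\mathcal B$.*

(i) *For every $a>0$,*
$$\mathbb P\big(\Omega_\kappa\cap\{|\nabla\psi(\Theta_R)|>CK^{-\beta_J}\}\big)\le C_aK^{-a},\qquad\mathbb E\big[|\nabla\psi(\Theta_R)|^2\mathbf 1_{\Omega_\kappa}\big]\le CK^{-2\beta_J}.$$

(ii) *If $\psi(\theta)>\psi(\Theta_0)+1$ whenever $|\theta|>\kappa-1$, then $\mathbb P(\Omega_\kappa^c)\le C_aK^{-a}$ for every $a>0$.*

*Apart from $a$, the constants depend only on $\rho$, $J$, $\kappa$, and bounds for the moments in* (b) *and for the $C^{J+3}$ norm of $\psi$ on $\{|\theta|\le\kappa+1\}$.*

The proof is given in the Appendix. It has three parts.

**Step One** We construct Lipschitz vector fields along which a polynomial changes slowly. Their bounds do not depend on its coefficients.

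**Step Two** Testing the dynamics against these fields gives an energy inequality. It shows that the noise raises $\psi$ by little more than the current learning rate, even over a long cycle.

**Step Three** We pass from a cycle to a suitable subcycle. Each time the available bound on the speed deteriorates, the speed comes under control in one more direction of $\mathbb R^\rho$. This can happen at most $\rho$ times, however many levels there are.

## 4 Gradient Convergence of the Deep Learning-Based Algorithm

We return to the setting of Section 2.

**Assumptions B**

(i) The functions $\mu,\sigma,g$ are Borel. The first two have linear growth in $x$, uniformly in $t$, and $g$ has polynomial growth.

(ii) The driver $f$ is Borel and of class $C^{J+3}$ in $(y,z)$. Together with these derivatives, it has polynomial growth in $(x,y,z)$, uniformly in $t$.

(iii) The outputs $\mathcal U^\theta$ and $\mathcal V_i^\theta(x)$ are Borel and of class $C^{J+3}$ in $\theta$. On each ball of parameters, they and these derivatives are bounded by $C(1+|x|)^C$, uniformly in $i$.

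Sigmoid networks of any depth and width satisfy (iii) for every $J$. Indeed, each derivative in $\theta$ is a polynomial in $x$, the weights, and values of the sigmoid and its derivatives, and these values are bounded.

**Lemma 4.1** *Assumptions B imply Assumptions A. If moreover $\nabla_{(y,z)}f$ is bounded, the bounds in Assumptions A depend on the grid only through $\rho$ and the constants in Assumptions B.*

**Proof** The Euler scheme has moments of all orders, uniformly in the grid. By induction in (2.1), the derivatives $D^j_\theta\phi$ with $0\le j\le J+3$ are bounded on each ball by a polynomial in $\max_i|\mathcal X_i|+\max_i|\Delta W_i|$. We may therefore differentiate under the expectation, and the first assertion follows (compare [19, Lemma 2.3] for two derivatives).

Suppose that $\nabla_{(y,z)}f$ is bounded. For $j\ge1$,
$$D^j\mathcal Y_{i+1}=D^j\mathcal Y_i-(f_yD^j\mathcal Y_i+R_i^j)\Delta t_i+D^j\mathcal V_i\,\Delta W_i.$$
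Here $R_i^j$ is a fixed polynomial in derivatives of $f$, derivatives of $\mathcal V_i$, and derivatives of $\mathcal Y_i$ of order less than $j$. For $j=0$ we use $|f|\le|f(t,x,0,0)|+C|y|+C|z|$ instead. By induction on $j$, the inequalities of Hölder, Minkowski and Burkholder give, for all $q\ge2$,
$$\|D^j\mathcal Y_i\|_{L^q}\le C+C\sum_{l<i}\|D^j\mathcal Y_l\|_{L^q}\Delta t_l.$$
The discrete Gronwall inequality and the product rule finish the proof. ∎

**Theorem 4.1** *Under Assumptions B, the deep BSDE method trained by Algorithm 1 satisfies the conclusions of Theorem 3.1. In particular, if Assumptions B hold for every $J$, then for each $\beta<\frac12$ there is a choice of $J$ for which*
$$\mathbb E\big[|\nabla\psi(\Theta_R)|^2\mathbf 1_{\Omega_\kappa}\big]\le CK^{-2\beta}.\tag{4.1}$$
*If $\nabla_{(y,z)}f$ is bounded, then $C$ depends on the grid only through $\rho$ and the constants in Assumptions B.*

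**Proof** Combine Lemma 4.1 with Theorem 3.1, and note that $\beta_J\to\frac12$ as $J\to\infty$. ∎

**Remark 4.1** Under the boundedness assumption of [26], the indicator in (4.1) equals one for a suitable $\kappa$. The mean square bound $K^{-1/2}$ of that paper then becomes $K^{-1+\delta}$ for any $\delta>0$. On a fixed grid the theorem also covers the non-Lipschitz Allen–Cahn driver $y-y^3$ used in its experiment. If $\nabla_{(y,z)}f$ is bounded and a single network with input $(t,x)$ is used, the bound is uniform in $N$.

**Remark 4.2** Boundedness can be enforced by adding to $\phi$ a smooth penalty $\pi(\theta)$ that tends to infinity. Theorem 3.1(ii) then applies for large $\kappa$. The rate holds for $\nabla(\psi+\pi)$ outside an event whose probability decays faster than any power of $K$.

## 5 An Example

We show that the exponent $\frac12$ cannot be exceeded, by the classical argument of Bakhvalov [5]. Take $N=T=1$, $X=W$ scalar, $f=0$, $\theta=(y,z)$, $\mathcal U^\theta=y$ and $\mathcal V_0^\theta=z$. For $|g|\le1$,
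$$\psi(y,z)=\big(y-\mathbb Eg(W_1)\big)^2+\big(z-\mathbb E[W_1g(W_1)]\big)^2+c_g,\qquad c_g\ge0.$$
Both parts of Theorem 3.1 apply with $\Theta_0=0$ and $\kappa=4$, uniformly in $g$. If we return $\Theta_0$ outside $\Omega_\kappa$, the output has mean square gradient $O(K^{-2\beta})$ for any prescribed $\beta<\frac12$.

**Proposition 5.1** *Let an adaptive randomized algorithm return $\hat\theta$ after at most $K$ evaluations of $g$. Then there is a continuous $g$ with $|g|\le1$ for which $\mathbb E|\nabla\psi(\hat\theta)|^2\ge1/(4K)$.*

**Proof** Choose continuous functions $0\le\chi_i\le1$, $1\le i\le2K$, with disjoint supports and $\mathbb E\chi_i(W_1)=1/(4K)$. Let $g=\sum_ie_i\chi_i$ with independent uniform signs $e_i$. Given the observations and the randomness of the algorithm, at least $K$ signs remain independent and uniform. The Gaussian mean of $g$ thus has conditional variance at least $1/(16K)$. Since $\partial_y\psi$ is twice the difference between $y$ and this mean, the bound holds on average over the signs, and hence for one choice of them. ∎

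## 6 Appendix

In Subsections 6.1–6.3, polynomials are defined on $\mathbb R^\rho$ and have degree at most a fixed $m$. We use the following standard facts of semialgebraic geometry (see [6, 8]):

- quantifier elimination, $C^1$ cell decomposition and semialgebraic choice;
- the uniform bound on the number of components in a semialgebraic family;
- finiteness of the set of critical values of a semialgebraic $C^1$ function;
- polynomial growth of semialgebraic functions of one variable.

We also use the following theorem.

**Finiteness principle** (Fefferman and Shvartsman [14]) *There is $\Gamma=\Gamma(\rho)$ with the following property. Let $F$ assign to each point of a metric space a nonempty compact convex subset of $\mathbb R^\rho$. If $F$ has an $L$-Lipschitz selection on every set of at most $2^{\rho+1}$ points, then it has a $\Gamma L$-Lipschitz selection on the whole space.*

To avoid repeated subsequences, we fix a free ultrafilter on $\mathbb N$. In these three subsections, limits in $k$ are taken along it. "Eventually" means for all $k$ in some member of it, and $O(\cdot)$ is understood in the same way.

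### 6.1 Lipschitz vector fields

The construction below is a weak form of Mostowski's Lipschitz stratification [24], which was developed for families by Halupczok and Yin [16]. We prove what we need directly.

Let $P$ be a polynomial, $z=(x,p)\in\mathbb R^\rho\times\mathbb R$ and $L>0$. Call $(v,c)\in\mathbb R^\rho\times\mathbb R$ *$L$-admissible for $P$ at $z$* if, for any $2^{\rho+1}$ points $y_i\in\mathbb R^\rho$, there are vectors $v_i$ such that for all $i,j$,
$$|v_i-v|\le L|y_i-x|,\quad|v_i-v_j|\le L|y_i-y_j|,\quad|v_i\cdot\nabla P(y_i)-c|\le L|P(y_i)-p|.\tag{6.1}$$
This condition is semialgebraic in $(P,z,v,c,L)$. The first and third inequalities define a compact convex set $F(y_i)$. The finiteness principle therefore gives a $\Gamma L$-Lipschitz field $V$ with
$$V(x)=v,\qquad|V(y)\cdot\nabla P(y)-c|\le L|P(y)-p|\quad\text{for all }y\in\mathbb R^\rho.\tag{6.2}$$

**Lemma 6.1** *Let $z=(x,p):[0,1]\to\mathbb R^{\rho+1}$ be a semialgebraic $C^1$ curve. There are $L$ and a finite set $S\subset[0,1]$ such that, for every $P$, the vector $z'(t)$ is $L$-admissible for $P$ at $z(t)$ for some $t\in S$.*

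**Proof** The set of $t$ where admissibility fails has at most $\nu$ components, with $\nu$ independent of $(P,L)$. Let $S=\{0,1/\nu,\dots,1\}$, and suppose that no $L$ works. Then for each $L$ there is a polynomial $P_L$ for which admissibility fails on an entire interval between consecutive points of $S$.

By semialgebraic choice, we may take $P_L$ semialgebraic in $L$, and the interval independent of $L$ for large $L$. We may also choose points $y_i(L,t)$, semialgebraic in $(L,t)$, for which (6.1) has no solution.

Consider the finite list of functions of $(L,t)$ formed by the coordinates of $y_i-x(t)$, the coordinates of $y_i-y_j$, and the differences $P_L(y_i)-p(t)$. Wherever the $y_i$ are differentiable, some function $G$ in the list satisfies
$$|\partial_tG|>L|G|.\tag{6.3}$$
Otherwise $v_i=\partial_ty_i$ would solve (6.1).

For large $L$, cell decomposition divides the strip of pairs $(L,t)$ into finitely many graphs and bands $a(L)<t<b(L)$. We may arrange that on each band the $y_i$ are $C^1$, and one fixed $G$ has constant sign and satisfies (6.3). This $G$ is then nonzero on the band. The width of some band has a positive limit as $L\to\infty$. Between its two trisection points, $\log|G|$ changes by at least a positive constant times $L$. The ratio of the larger value of $|G|$ to the smaller is thus a semialgebraic function of $L$ with exponential growth, which is impossible. ∎

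A first consequence is a known quantitative Sard theorem (see [20, 27]).

**Lemma 6.2** *There is $C=C(\rho,m)$ such that, for all $P$, $x$ and $\eta>0$, the set $\{P(y):|y-x||\nabla P(y)|\le\eta\}$ is covered by $C$ intervals of length $C\eta$.*

**Proof** Translate so that $x=0$, and apply Lemma 6.1 to $z(t)=(0,t)$. By (6.1), for some $t\in[0,1]$ we have $|y||\nabla P(y)|\ge1/L$ on $\{P=t\}$. Apply this to $(P-a)/(2L\eta)$ for each $a\in\mathbb R$. It follows that the set in question contains no closed interval of length $2L\eta$. Its number of components is uniformly bounded. ∎

Given a sequence of polynomials $P_k$, let $\mathcal T(z)$ be the set of vectors that, for some $L$, are eventually $L$-admissible for $P_k$ at $z$. Taking linear combinations in (6.1) shows that $\mathcal T(z)$ is a linear subspace.

**Lemma 6.3** *There are closed sets $\emptyset=Z^{-1}\subset Z^0\subset\dots\subset Z^{\rho+1}=\mathbb R^{\rho+1}$ such that each $Z^j\setminus Z^{j-1}$ is empty or a $j$-dimensional $C^1$ submanifold whose tangent space at every point $z$ lies in $\mathcal T(z)$. Moreover, for all $p$ outside a finite set and all $x$, the space $\mathcal T(x,p)$ contains a vector of the form $(v,1)$.*

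**Proof** We first check that, for polynomials $q_k$ in a fixed finite-dimensional space, the set $\{y:q_k(y)>0\text{ eventually}\}$ is semialgebraic. This is a simple case of the theorem of Marker and Steinhorn [23]. Unless $q_k=0$ eventually, normalize $q_k$ in a Euclidean norm and let $q=\lim q_k\ne0$. Let $\tilde q_k$ be the projection of $q_k$ on the orthogonal complement of $q$. The set equals
$$\{q>0\}\cup\big(\{q=0\}\cap\{\tilde q_k>0\text{ eventually}\}\big),$$
and we conclude by induction on the dimension of the space.

"Eventually" commutes with finite Boolean operations. Hence eventual $L$-admissibility is semialgebraic in $(z,v,c,L)$, and the relation $(v,c)\in\mathcal T(z)$ is semialgebraic.

Suppose that $Z^j$ is closed and semialgebraic, of dimension at most $j$, and decompose it into $C^1$ cells. On a $j$-dimensional cell, the points where the tangent space is not contained in $\mathcal T(z)$ form a set of dimension less than $j$. Otherwise, in a semialgebraic chart, one coordinate vector field would lie outside $\mathcal T$ on an open set. A coordinate segment there would contradict Lemma 6.1, since a single $t$ in the finite set $S$ works eventually.

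Let $Z^{j-1}$ be the closure of the union of these exceptional sets, the cells of lower dimension, and the frontiers of the $j$-dimensional cells. It has dimension less than $j$, and the construction continues downward. The last assertion holds because the coordinate $p$ has finitely many critical values on each cell. ∎

### 6.2 An energy inequality

Fix $h\in(0,1)$. For a continuous path $u$ on a compact interval, write
$$p_t=P(u_t),\qquad w_t-w_s=-\int_s^t\nabla P(u_r)\,dr,\qquad M=u-w.$$
We call $u$ an *$H$-trajectory of $P$* if $|M_t-M_s|^2\le H(t-s)^{1+h}$ for all $s<t$.

Given a subinterval $[a,a+\tau]$ and $E>0$, the *rescaling with unit $E$* is
$$\tilde u_t=\frac{u_{a+\tau t}-u_a}{\sqrt{E\tau}},\qquad\tilde P(y)=\frac{P(u_a+\sqrt{E\tau}\,y)-P(u_a)}E.$$
It produces an $(H\tau^h/E)$-trajectory of $\tilde P$ on $[0,1]$. Increments of $p$ and the quotients $|u_t-u_s|^2/(t-s)$ are divided by $E$. Velocities are divided by $\sqrt{E/\tau}$.

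A sequence of $H_k$-trajectories $u^k$ of polynomials $P_k$ on $[0,1]$ is *normalized* if $H_k\to0$ and, eventually, $u_0^k=0$, $|p^k|\le2$ and
$$p_t^k-p_s^k+\frac{|u_t^k-u_s^k|^2}{2(t-s)}\le(t-s)^h\qquad(s<t).\tag{6.4}$$
Then $|u_t^k-u_s^k|^2\le10(t-s)$. Write $z_t=(x_t,p_t)=\lim(u_t^k,p_t^k)$. The limit also satisfies (6.4), and $x$ is continuous.

Since $p_t\le p_s+(t-s)^h$ for $s<t$, the function $p$ has one-sided limits, with $p_{r+}\le p_r\le p_{r-}$. Its set $\mathcal N$ of discontinuities is therefore countable.

**Lemma 6.4** *Consider a normalized sequence, $r\in[0,1)$ and $(v,c)\in\mathcal T(z_r)$. There are a constant $C$ and, eventually, $C$-Lipschitz fields $V_k$ with $V_k(x_r)=v$ such that, for all $s<t$,*
$$\big|V_k(u_s^k)\cdot(w_t^k-w_s^k)+c(t-s)\big|\le C(t-s)\big(|p_s^k-p_r|+|p_t^k-p_r|+(t-s)^h\big).\tag{6.5}$$
*If $r\notin\mathcal N$, then*
$$v\cdot(x_t-x_r)+c(t-r)=o(t-r)\qquad\text{as }t\downarrow r.\tag{6.6}$$

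**Proof** Take the fields in (6.2). On $[s,t]$, the function $p^k$ lies between $p_t^k-(t-s)^h$ and $p_s^k+(t-s)^h$. So (6.5) holds with $\int_s^tV_k(u^k)\cdot dw^k$ in place of its first term.

We compare the two by Young's argument [28]. Let $S_l$ be the left Riemann sum of this integral on the uniform partition of mesh $\tau_l=2^{-l}(t-s)$. Then $S_0$ is the first term in (6.5), and $S_l$ converges to the integral because $w^k$ is $C^1$. Summing over the partition of mesh $\tau_l$, and using (6.4) and $H_k\le1$, we find
$$|S_l-S_{l-1}|\le C\sum\big(|\Delta u^k|^2+|\Delta M^k|^2\big)\le C\big(2\tau_l|p_s^k-p_t^k|+3(t-s)\tau_l^h\big).$$
Summation over $l\ge1$ proves (6.5). For (6.6), take $s=r$ and pass to the limit in $k$. ∎

The next lemma plays the role of the stratified chain rule in [7]. Here the path is not known in advance to be absolutely continuous.

**Lemma 6.5** *The limit of a normalized sequence satisfies*
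$$e(s,t):=p_t-p_s+\frac{|x_t-x_s|^2}{t-s}\le0\qquad(s<t).$$

**Proof** By the Cauchy–Schwarz inequality, $e(s,t)\le e(s,r)+e(r,t)$ for $s<r<t$.

**Step One** For every $r<1$ we have $\limsup_{t\downarrow r}e(r,t)\le0$. Indeed, letting $s\downarrow r$ in (6.4) for the limit gives
$$\frac{|x_t-x_r|^2}{2(t-r)}\le p_{r+}-p_t+(t-r)^h.$$
The right side tends to zero as $t\downarrow r$, and $p_{r+}\le p_r$.

**Step Two** Suppose that $r\notin\mathcal N$, $z_r\in Z^j\setminus Z^{j-1}$, and $z_{t_i}\in Z^j$ for some sequence $t_i\downarrow r$. We claim that $e(r,t_i)=o(t_i-r)$ along a subsequence. Put $\zeta_i=(z_{t_i}-z_r)/(t_i-r)$.

If $|\zeta_i|\to\infty$, a subsequence of $\zeta_i/|\zeta_i|$ converges to a unit tangent vector $(v,c)$, which belongs to $\mathcal T(z_r)$. Dividing (6.6) by $(t_i-r)|\zeta_i|$ gives $v=0$. Then (6.6) gives $c=0$, a contradiction.

So a subsequence of $\zeta_i$ converges to a tangent vector $(v,c)\in\mathcal T(z_r)$. Along it, $e(r,t_i)/(t_i-r)\to c+|v|^2$, which is zero by (6.6).

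**Step Three** We prove by downward induction on $j$ the statement

$(\mathcal A_j)$ If $z_r\notin Z^j$ for all $r\in(s,t)\setminus\mathcal N$, then $e(s,t)\le0$.

It is vacuous for $j=\rho+1$, and it is the lemma for $j=-1$. Assume $(\mathcal A_j)$, and let $(s,t)$ satisfy the hypothesis of $(\mathcal A_{j-1})$. Take a measure $\nu$ on $[s,t]$ of arbitrarily small total mass. We require that it dominate a positive multiple of Lebesgue measure and have atoms at $s$ and at all points of $\mathcal N\cap[s,t]$.

For every $r\in[s,t)$ there is $r'\in(r,t]$ with $e(r,r')\le\nu[r,r')$. At an atom, this follows from Step One. At any other point, either $(\mathcal A_j)$ applies to some interval $(r,r')$, or there are $t_i\downarrow r$ with $z_{t_i}\in Z^j$. In the latter case $z_r\in Z^j\setminus Z^{j-1}$, because $Z^j$ is closed, and Step Two applies.

The set $\{r\in(s,t]:e(s,r)\le\nu[s,r)\}$ is thus nonempty. It contains its supremum, since $x$ is continuous and $p_r\le p_{r-}$. By subadditivity and the preceding paragraph, this supremum is $t$. Hence $e(s,t)\le\nu[s,t]$, which is arbitrarily small. ∎

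**Proposition 6.1** *There is $C_0=C_0(\rho,m,h)$ such that every $H$-trajectory of every polynomial of degree at most $m$ satisfies*
$$P(u_t)-P(u_s)+\frac{|u_t-u_s|^2}{2(t-s)}\le C_0H(t-s)^h\qquad(s<t).\tag{6.7}$$

**Proof** For a given trajectory, let $A\ge0$ be the least constant for which the left side is at most $A(t-s)^h$ for all $s<t$. It is finite because $u$ is Hölder continuous of order $(1+h)/2\ge h$.

If the proposition fails, there are trajectories with $A_k>kH_k$. For each $k$, choose an interval $[a,a+\tau]$ on which the left side is at least $A_k\tau^h/2$. Rescale with the unit
$$E=A_k\tau^h+|u_{a+\tau}-u_a|^2/\tau.$$
The rescaled paths are $(1/k)$-trajectories and satisfy (6.4). With $\alpha_k=A_k\tau^h/E$, they also satisfy
$$\alpha_k+|u_1^k|^2=1,\qquad p_1^k+\tfrac12|u_1^k|^2\ge\tfrac12\alpha_k.$$
Thus $p_1^k\ge-\frac12$. Since $p_0^k=0$, (6.4) gives $-\frac32\le p^k\le1$, so the sequence is normalized. But $p_1^k+|u_1^k|^2\ge\frac12$, so $e(0,1)\ge\frac12$. This contradicts Lemma 6.5. ∎

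### 6.3 A cycle with small oscillation

We measure time by the sum of the learning rates. A cycle of level $i\ge1$ is then an interval of length $Q^i$. It is divided into $B$ equal stages, each containing a cycle of level $i-1$. Recall that $Q=B^J$. Write $\operatorname{osc}(I)$ for the oscillation of $P(u)$ on $I$.

**Proposition 6.2** *There is $C=C(\rho,m,h,J)$ with the following property. Let $I$ be a cycle of level $j\le J$, and let $\lambda>0$. Suppose that $u$ is a $\lambda^2Q^{i(1-h)}$-trajectory of $P$ on each cycle of level $i\le j$ in $I$, and that $\operatorname{osc}(I)\le\lambda^2Q^j$. Then some cycle of level $0$ in $I$ has oscillation at most $C\lambda^2Q^{\rho+1}$.*

**Proof** Replacing $u$ by $u/\lambda$ and $P$ by $P(\lambda\,\cdot)/\lambda^2$, we may take $\lambda=1$. Suppose that the assertion fails with $C=k$ for every $k$. Then $Q\to\infty$, and $j$ is eventually constant. We often suppress the index $k$.

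For $i=j,j-1,\dots,0$ we construct cycles $I_k$ of level $i$ and a subspace $\mathcal S\subset\mathbb R^\rho$, of some dimension $d$, with two properties.

(a) $\operatorname{osc}(I_k)=O(Q^{i+d+1})$.

(b) For each $v\in\mathcal S$ there are a constant $C$ and functions $v_k:I_k\to\mathbb R^\rho$, converging uniformly to $v$, such that eventually
$$|v_k(s)\cdot(w_t-w_s)|\le CQ^{d/2}(t-s)\quad\text{for all }s<t\text{ in }I_k.$$

Since $d\le\rho$, property (a) at $i=0$ is the desired contradiction. For $i=j$ we take $\mathcal S=\{0\}$. Suppose that the construction has reached a level $i\ge1$.

**Case 1** Some stage of $I_k$ has oscillation $O(Q^{i+d})$. We pass to the cycle of level $i-1$ in that stage and keep $\mathcal S$. Both properties persist.

**Case 2** The least oscillation of a stage, divided by $Q^{i+d}$, tends to infinity. Among all unions $I'$ of consecutive stages, choose one that minimizes $\operatorname{osc}(I')/\ell^J$, where $\ell$ is its number of stages. Put $E=\operatorname{osc}(I')$ and $\tau=|I'|=\ell Q^i/B$. Comparison with the whole cycle gives $E=O(\ell^JQ^{i+d})$. Consequently
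$$\ell\to\infty,\qquad\frac{E}{\tau Q^d}\to\infty,\qquad\frac E\tau=O(Q^{d+1}).\tag{6.8}$$

Rescale $I'$ with the unit $E$. We obtain $H_k$-trajectories with $H_k\le Q^i/E\to0$. By Proposition 6.1 they form a normalized sequence.

The limit $p$ is strictly decreasing. Indeed, a fixed interval $[s,t]\subset[0,1]$ eventually contains at least $(t-s)\ell/2$ whole stages. By minimality, the rescaled oscillation on it is at least $((t-s)/2)^J$. By (6.7), this oscillation is at most $p_s^k-p_t^k+2C_0H_k$.

Lemma 6.3 therefore provides $r\in(0,1)\setminus\mathcal N$ and a vector $(v,1)\in\mathcal T(z_r)$. By (6.6), $v\cdot(x_t-x_r)\ne0$ for $t>r$ close to $r$. On the other hand, (b) and the second relation in (6.8) give $v'\cdot(x_t-x_r)=0$ for every $v'\in\mathcal S$. Hence $v\notin\mathcal S$.

Now pass to the cycle of level $i-1$ in a stage containing the rescaled time $r$. That stage has rescaled length $1/\ell\to0$. So, for the fields of Lemma 6.4, the vectors $V_k(u_s^k)$ converge to $v$ uniformly on it. By (6.5),
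$$|V_k(u_s^k)\cdot(w_t^k-w_s^k)|\le C(t-s)$$
in the rescaled variables. In the original variables, the constant becomes $C\sqrt{E/\tau}=O(Q^{(d+1)/2})$. Thus (b) holds for $\mathcal S+\mathbb Rv$, which has dimension $d+1$. Property (a) persists because $(i-1)+(d+1)+1=i+d+1$. ∎

### 6.4 Proof of Theorem 3.1

Put
$$m=J+2,\qquad h=\frac1{4J+10},\qquad\varepsilon=Q^{-J-2},$$
so that $Q^{1/2}n^{h-1}=\varepsilon^2$. We may assume that $Q$ is large, since the remaining cases are covered by enlarging the constants.

**Step One: the noise.** Let $k^*$ be the first index with $\Theta_{k^*}\notin\mathcal B$, or infinity if there is none. The vectors
$$\xi_k=\big(\Phi^k(\Theta_{k-1})-\nabla\psi(\Theta_{k-1})\big)\mathbf 1_{\{k\le k^*\}}$$
are martingale differences with uniformly bounded moments of each order. By the inequalities of Burkholder and Minkowski, a sum of consecutive terms $\gamma_k\xi_k$ has $L^q$ norm at most $C_q(\sum\gamma_k^2)^{1/2}$. Take $q$ large and use Markov's inequality, a union bound and (3.1). With probability at least $1-C_aK^{-a}$,
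$$\Big|\sum_{k=k_1}^{k_2}\gamma_k\xi_k\Big|\le Q^{1/4}\Big(\sum_{k=k_1}^{k_2}\gamma_k^2\Big)^{1/2}\quad\text{for all }k_1\le k_2\le K.\tag{6.9}$$
From now on we work on this event. In particular $|\xi_k|\le Q^{1/4}$, and every step with $k\le k^*$ has length at most $CQ^{J+1/4}/n\le\varepsilon$.

Let $u$ interpolate linearly the iterates with $k<k^*$, with $\Theta_k$ placed at time $\gamma_1+\dots+\gamma_k$. Consider $s<t$ in a cycle of level $i$, and put $\gamma=Q^i/n$. By (6.9), the increment of the interpolated noise is at most $Q^{1/4}(t-s)$ if $t-s\le\gamma$, and at most $3Q^{1/4}\sqrt{\gamma(t-s)}$ otherwise. In both cases its square is at most $9Q^{1/2}\gamma^{1-h}(t-s)^{1+h}$. Replacing $\nabla\psi(\Theta_{k-1})$ by $\nabla\psi(u_r)$ adds an error of at most $C\varepsilon(t-s)$. Therefore
$$\Big|u_t-u_s+\int_s^t\nabla\psi(u_r)\,dr\Big|^2\le C\varepsilon^2Q^{i(1-h)}(t-s)^{1+h}.\tag{6.10}$$
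For a cycle $[s,s+1]$ of level $0$ with recorded displacement $\Delta$, this gives
$$|\nabla\psi(u_s)|\le C(\Delta+\varepsilon).\tag{6.11}$$

**Step Two: the loss hardly increases.** Within distance $1/Q$ of a point of $\mathcal B$, the Taylor polynomial $P$ of degree $m$ at that point satisfies
$$|\nabla\psi-\nabla P|\le C\varepsilon,\qquad|\psi-P|\le C\varepsilon/Q.\tag{6.12}$$
So, while $u$ stays in that neighborhood, it is a $C\varepsilon^2Q^{i(1-h)}$-trajectory of $P$ within each cycle of level $i$.

Let $s<t$ lie in one cycle of level $J$, and suppose that $|u_r-u_s|\le1/Q$ on $[s,t]$. Proposition 6.1 gives
$$\psi(u_t)-\psi(u_s)+\frac{|u_t-u_s|^2}{2(t-s)}\le C\varepsilon^2Q^J+\frac{C\varepsilon}Q\le\frac\varepsilon2.\tag{6.13}$$
If $|u_t-u_s|=1/Q$, the quotient on the left is at least $\varepsilon/2$, so $\psi(u_t)\le\psi(u_s)$. Cut an arbitrary subinterval at the successive times when the path has moved a distance $1/Q$. Only the last piece can raise $\psi$. Hence
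$$\psi(u_t)\le\psi(u_s)+\varepsilon\quad\text{for all }s<t\text{ in one cycle of level }J.\tag{6.14}$$

Since $Q^{2\rho+4}\varepsilon\le1$, we have $\psi(\Theta_k)\le\psi(\Theta_0)+1$ for $k<k^*$. Under the hypothesis of (ii), these iterates have norm at most $\kappa-1$, and a step of length $\varepsilon$ cannot leave $\mathcal B$. This proves (ii). For (i), we assume from now on that $\Omega_\kappa$ also occurs.

**Step Three: a small displacement in each cycle.** Let $\mathcal E$ be the oscillation of $\psi(u)$ on a cycle of level $J$. We claim that this cycle contains a cycle of level $0$ with
$$\Delta\le Q^{\rho+3}(\mathcal E+\varepsilon).\tag{6.15}$$
If $\mathcal E+\varepsilon>Q^{-3}$, this follows from $\Delta\le2\kappa$. Otherwise, let $j\ge0$ be the largest integer with $Q^j(\mathcal E+\varepsilon)\le Q^{-3}$. Then $j<J$. Take any subcycle $I$ of level $j$.

On $I$, the path stays within $1/Q$ of its initial point. Otherwise (6.13) at the first exit time would give $Q^{-2-j}/2\le\mathcal E+\varepsilon\le Q^{-3-j}$.

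Let $P$ be the Taylor polynomial at that point, and put $\lambda=Q^2(\mathcal E+\varepsilon)$. By (6.12) and the maximality of $j$, the oscillation of $P(u)$ on $I$ is at most $\mathcal E+\varepsilon\le\lambda^2Q^j$. Since $\lambda\ge Q^2\varepsilon$, the trajectory hypothesis of Proposition 6.2 holds as well.

We obtain a cycle of level $0$ on which $P(u)$ oscillates by at most $C\lambda^2Q^{\rho+1}$. On this cycle, (6.7) yields $\Delta^2\le C\lambda^2Q^{\rho+1}$. As $(\rho+5)/2<\rho+3$, this proves (6.15).

**Step Four: counting the cycles.** Cover $\mathcal B$ by $CQ^\rho$ balls of radius $1/Q$ with centers in $\mathcal B$. By (6.12) and Lemma 6.2, for every $\eta\ge\varepsilon$,
$$\psi\big(\{\theta\in\mathcal B:|\nabla\psi(\theta)|\le\eta\}\big)\text{ is covered by }CQ^\rho\text{ intervals of length }\eta.\tag{6.16}$$

For a cycle of level $J$, let $D$ be its initial loss minus its final loss. By (6.14), $\mathcal E\le D+2\varepsilon$. Suppose that every such cycle has $D>\varepsilon$. Then the intervals between their final and initial losses have disjoint interiors.

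Fix $\delta\ge\varepsilon$, and consider the cycles with $\delta\le D<2\delta$. By (6.11) and (6.15), each contains a point with $|\nabla\psi|\le CQ^{\rho+3}\delta$. Its interval of losses lies within $4\delta$ of the loss at that point. By (6.16), these intervals have total length at most $CQ^{2\rho+3}\delta$. So there are at most $CQ^{2\rho+3}$ such cycles.

Since $\psi$ is bounded on $\mathcal B$, only $O(\log Q)$ dyadic ranges of $D$ occur. The number of cycles of level $J$ is then at most $CQ^{2\rho+3}\log Q<Q^{2\rho+4}$, a contradiction.

Thus some cycle has $D\le\varepsilon$, and (6.15) gives a cycle of level $0$ with $\Delta\le4Q^{\rho+1-J}$. The cycle selected by Algorithm 1 has no larger displacement. By (6.11) and (3.1),
$$|\nabla\psi(\Theta_R)|\le CQ^{\rho+1-J}\le CK^{-\beta_J}.$$
This proves the probability bound in (i). The mean square bound follows by taking $a=1$, because $\nabla\psi$ is bounded on $\mathcal B$. ∎
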